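\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{A Short Convergence Proof for\\ Q-Learning of the Gittins Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the transition probabilities of a Markovian bandit are unknown, its Gittins indices have to be learnt from samples. The QGI algorithm of Dhankhar, Mishra and Bodas does this by coupling Q-learning with an update of the retirement reward, and its convergence was argued through differential equations on two timescales. We give a short, self-contained proof that needs one inequality for weighted averages, used twice, and the convergence of $L^2$-bounded martingales. For finite-state discounted arms, QGI converges almost surely if the learning rates of the Q-values are square summable and have infinite sum over the visits to each state, while those of the indices are eventually at most one and have infinite sum. The timescales need not be separated. The condition on visits is implicit in the original theorem and cannot be dropped. We verify it under the original learning rate assumptions for $\epsilon$-greedy selection, with fixed $\epsilon>0$, among two or more irreducible arms.
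\end{abstract}

\begin{IEEEkeywords}
Gittins index, Q-learning, retirement formulation, almost sure convergence
\end{IEEEkeywords}

\section{Introduction}
In a Markovian multi-armed bandit, an agent repeatedly chooses one of $K$ Markov chains, earns a reward from it and lets it make a transition, while the other chains stay where they are. Gittins and Jones \cite{GJ74} showed that the expected discounted reward is maximized by attaching an index to every state and always pulling an arm of largest index. Whittle \cite{Whittle80} characterized this index through the smallest lump sum for which one would give up the arm. Katehakis and Veinott \cite{KV87} characterized it through the value of a problem in which the arm can be restarted.

Both descriptions lead to reinforcement learning (RL) algorithms when the chains are unknown. Duff \cite{Duff95} applied Q-learning to the restart problem. For restless bandits, Avrachenkov and Borkar \cite{AB22} and Robledo et al.\ \cite{Robledo24} learn the Whittle index by moving the Q-values on a fast timescale and the indices on a slow one. Dhankhar, Mishra and Bodas \cite{DMB24} combined this design with Whittle's retirement problem to obtain QGI (Q-learning for Gittins index). Their main theorem \cite[Theorem~1]{DMB24} asserts that QGI converges. Its proof outline, the only argument for this theorem that we know of, interpolates the iterates on two clocks, passes to a fast and a slow differential equation as in \cite{Borkar08}, and takes the stability of the fast equation from \cite{ABB01}. See \cite{CHB25} for a recent general analysis of two-timescale contractive iterations, with polynomial learning rates and a fixed sampling chain.

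For ordinary Q-learning, proofs without differential equations have long been available. Tsitsiklis \cite{Tsitsiklis94} and Jaakkola, Jordan and Singh \cite{JJS94} shrink a bound on the error over successive periods of time. Szepesv\'ari and Littman \cite{SL99} showed that it is enough to control the sampling noise at the fixed point, an idea also used by Wainwright \cite{Wainwright19}. See \cite{RA21} for an elementary account through the action-replay process, and \cite{Belomestny26} for a recent martingale treatment.

In this work, we prove the convergence of QGI directly, without citing any theorem on stochastic approximation or Q-learning. The point is that the retirement reward is just a running average of one entry of the Q-table. Let $L$ be the limit superior of the largest error among all the estimates. Discounting makes the limiting error of each Q-value at most $\gamma L$, and a running average of a Q-value inherits that bound, whatever its speed. Hence $L\le\gamma L$. The tools are classical: we evaluate the noise at the fixed point as in \cite{SL99,Wainwright19}, remove it by adding a tail sum as in the perturbed state method \cite{KY03}, and condense the shrinking bounds of \cite{Tsitsiklis94,JJS94} into one inequality. Our contribution is to see that these tools handle both QGI updates at once. Specifically:
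\begin{itemize}
\item We prove that the Q-values and indices of QGI converge almost surely for finite-state arms, provided every state receives an infinite total learning rate (Theorem~\ref{thm:main}). Timescale separation and square summability of the index learning rate, both assumed in \cite{DMB24}, are not needed.
\item We show that this exploration condition, left unstated in \cite{DMB24}, cannot be omitted (Section~\ref{sec:example}).
\item We derive it from the learning rate assumptions of \cite{DMB24} for $\epsilon$-greedy selection with fixed $\epsilon>0$ among two or more irreducible arms (Theorem~\ref{thm:greedy}).
\end{itemize}
Section~\ref{sec:prelims} sets up the model, Section~\ref{sec:QGI} describes QGI and states the main theorem, and Section~\ref{sec:greedy} applies it to $\epsilon$-greedy selection. The convergence proof is Appendix~\ref{app:main}. Appendix~\ref{app:retire} reproves the classical facts about the index that we use, and Appendix~\ref{app:greedy} proves Theorem~\ref{thm:greedy}.

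\section{Preliminaries on the Gittins index}
\label{sec:prelims}
Let $\cS$ be a finite set of $N$ states and let $0<\gamma<1$. An arm pulled in state $s$ pays $r(s)\in\mathbb{R}$ and moves to state $j$ with probability $p(j|s)$. Homogeneous arms share the state space $\cS$. For heterogeneous arms we take $\cS$ to be the disjoint union of their state spaces, so that one notation serves both cases. If $X_0=x,X_1,\ldots$ are the states of an arm that is pulled continually, the Gittins index of $x$ is
\begin{equation}
G(x)=\sup_{\sigma\ge1}\frac{\E\sum_{t<\sigma}\gamma^t r(X_t)}{\E\sum_{t<\sigma}\gamma^t},
\label{eq:gittins}
\end{equation}
where $\sigma$ ranges over stopping times, possibly infinite.

We will use the elementary inequality
\begin{equation}
|\max\{a,b\}-\max\{c,d\}|\le\max\{|a-c|,|b-d|\}.
\label{eq:max}
\end{equation}
The only probabilistic limit theorem in the convergence proof is that $L^2$-bounded martingales converge \cite[Section~12.1]{Williams91}, in the following form.

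\smallskip
\noindent\textbf{(MC)} \emph{If $(\xi_n)$ is a uniformly bounded martingale difference sequence and $(c_n)$ are constants with $\sum_n c_n^2<\infty$, then $\sum_n c_n\xi_n$ converges almost surely.}

\section{QGI: Convergence without timescale separation}
\label{sec:QGI}
\textbf{The retirement formulation}: Suppose that at each step one may either pull an arm (action $1$) or abandon it for a lump sum $M$ (action $0$). The optimal state-action values are $Q_M(s,0)=M$ and the unique solution of
\begin{equation}
Q_M(s,1)=r(s)+\gamma\sum_j p(j|s)\max\{Q_M(j,1),M\}.
\label{eq:bellman}
\end{equation}
Put $V_r(x,M)=\max\{Q_M(x,1),M\}$ and
\[
M(x)=\inf\{M: V_r(x,M)=M\}.
\]
It is classical \cite{Whittle80}, and proved in Appendix~\ref{app:retire}, that
\begin{equation}
Q_{M(x)}(x,1)=M(x),\qquad G(x)=(1-\gamma)M(x).
\label{eq:whittle}
\end{equation}
For a reference state $x$, the quantities to be learnt are $M(x)$ and $Q_G^x(s,a):=Q_{M(x)}(s,a)$. The latter is written $Q_G(s,a)$ in \cite{DMB24}, where $x$ is suppressed.

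\textbf{The tabular QGI algorithm}: At step $n=0,1,\ldots$, the agent picks an arm by some rule, which may be randomized and may depend on the past. Let $s_n$ be the state of that arm and $s_n'$ the state to which it moves. Writing $\cF_n$ for the history up to and including the choice at step $n$, we have $\Pr(s_n'=j\mid\cF_n)=p(j|s_n)$. Given nonnegative deterministic learning rates $\alpha(n)$ and $\beta(n)$, QGI \cite{DMB24} sets, for every $x\in\cS$,
\begin{multline}
Q_{n+1}^x(s_n,1)=(1-\alpha(n))Q_n^x(s_n,1)\\
+\alpha(n)\big(r(s_n)+\gamma\max\{Q_n^x(s_n',1),M_n(x)\}\big),
\label{eq:Q}
\end{multline}
leaves the entries with $s\ne s_n$ unchanged, and then sets
\begin{equation}
M_{n+1}(x)=(1-\beta(n))M_n(x)+\beta(n)Q_{n+1}^x(x,1).
\label{eq:M}
\end{equation}
The estimate for retiring is $Q_n^x(s,0):=M_n(x)$. For heterogeneous arms, only the pairs $(x,s)$ from the same arm are stored. Their updates never read the other pairs, so there is no loss in analyzing the full table.

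Since \eqref{eq:Q} changes only the entries of the visited state, the learning rate that state $s$ actually receives is
\[
\alpha_n(s):=\alpha(n)\,\I\{s_n=s\}.
\]
The usual requirement $\sum_n\alpha(n)=\infty$ therefore has to be read state by state:
\begin{equation}
\sum_n\alpha_n(s)=\infty\quad\text{for every }s\in\cS.
\label{eq:explore}
\end{equation}
The outline in \cite{DMB24} uses this tacitly, since it treats every entry as updated at every step. We can now state the main result, whose proof is in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $\cS$ be finite and $0<\gamma<1$. Suppose that $\sum_n\alpha(n)^2<\infty$, that $\sum_n\beta(n)=\infty$, and that $\beta(n)\le1$ for all large $n$. Then, for any initial tables and almost surely on the event \eqref{eq:explore}, the iterates \eqref{eq:Q}--\eqref{eq:M} satisfy
\[
M_n(x)\to M(x)=\frac{G(x)}{1-\gamma},\qquad Q_n^x(s,a)\to Q_G^x(s,a)
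\]
for all $x,s\in\cS$ and $a\in\{0,1\}$.
\end{theorem}

Every pair of learning rates allowed in \cite[Theorem~1]{DMB24} is allowed here, because $\sum_n\beta(n)^2<\infty$ forces $\beta(n)\le1$ eventually. The assumption $\beta(n)=o(\alpha(n))$ made there plays no role. One may even take $\beta(n)\equiv1$, in which case $M_n(x)=Q_n^x(x,1)$ for $n\ge1$ and the indices need no table of their own.

It is worth comparing the proof with the two other routes to such a theorem.\\
-- The two-timescale method needs bounded iterates, a theorem that the interpolated iterates track two differential equations, the stability of both equations, and a treatment of asynchronous updates. We keep only boundedness, which takes three sentences. Asynchrony costs nothing, since each entry is examined with its own rates $\alpha_n(s)$ and these are never compared with any others.\\
-- One could instead note that the mean target of $(Q,M)$ is a $\sqrt\gamma$-contraction for the norm $\max\{\|Q\|_\infty,\sqrt\gamma\,|M|\}$, split each step in two, and, for square summable $\beta$, quote \cite{Tsitsiklis94}. This leaves the work to the quoted theorem, which has to control noise that depends on the iterates and to run an induction over random periods. Our noise term does not involve the iterates, and we need neither the weighted norm nor the induction.

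\subsection{Elementary example}
\label{sec:example}
To see that \eqref{eq:explore} is needed, take $r\equiv0$, so that $M(x)$ and $Q_G^x$ vanish. Start all the estimates at $1$, and let $\alpha(n)<1$ and $\beta(n)\le1$ for all $n$. The estimates remain nonnegative, so \eqref{eq:Q} gives
\[
Q_n^x(s,1)\ge\prod_{k<n}(1-\alpha_k(s)).
\]
The product has a positive limit whenever $\sum_k\alpha_k(s)<\infty$. Thus, whatever the transition probabilities and the selection rule, the conclusion of Theorem~\ref{thm:main} fails on every path that violates \eqref{eq:explore}. This happens, for instance, if some state is transient, even when all the learning rate assumptions of \cite{DMB24} hold.

\section{Application to $\epsilon$-greedy selection}
\label{sec:greedy}
In \cite{DMB24}, the agent pulls a uniformly random arm with probability $\epsilon$, and otherwise an arm with the largest estimated index. For this rule and irreducible arms, \eqref{eq:explore} need not be assumed. The next theorem, proved in Appendix~\ref{app:greedy}, requires no monotonicity of the learning rates.

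\begin{theorem}
\label{thm:greedy}
Let every arm be a finite irreducible chain, also aperiodic if $K=1$. Suppose that, for a fixed $\epsilon>0$, each arm is pulled at each step with conditional probability at least $\epsilon/K$ given the past. If $\sum_n\alpha(n)=\infty$ and $\sum_n\alpha(n)^2<\infty$, then \eqref{eq:explore} holds almost surely. Consequently, for $\beta$ as in Theorem~\ref{thm:main}, the limits stated there hold almost surely.
\end{theorem}

\section{Conclusion}
For finite, sufficiently explored arms, the convergence of QGI follows from the inequality $L\le\gamma L$, and the relative speed of its two updates is immaterial. The argument uses the fact that retiring ends the problem, which makes the index update an average. The index update for restless bandits in \cite{Robledo24} is driven by a difference of two Q-values and is not covered. Neither is the neural network algorithm DGN of \cite{DMB24}. It would be interesting to know which choice of $\beta$ gives the smallest error after a finite number of samples.

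\begin{thebibliography}{99}
\bibitem{ABB01} J.~Abounadi, D.~Bertsekas and V.~S. Borkar, ``Learning algorithms for Markov decision processes with average cost,'' \emph{SIAM J. Control Optim.}, vol.~40, 2001.
\bibitem{AB22} K.~E. Avrachenkov and V.~S. Borkar, ``Whittle index based Q-learning for restless bandits with average reward,'' \emph{Automatica}, vol.~139, 2022.
\bibitem{Belomestny26} D.~Belomestny et al., ``Mathematical methods of reinforcement learning,'' arXiv:2607.06935, 2026.
\bibitem{Borkar08} V.~S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{CHB25} S.~Chandak, S.~U. Haque and N.~Bambos, ``Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise,'' arXiv:2503.18391, 2025.
\bibitem{DMB24} H.~Dhankhar, K.~Mishra and T.~Bodas, ``Tabular and deep reinforcement learning for Gittins index,'' arXiv:2405.01157, 2024.
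\bibitem{Duff95} M.~O. Duff, ``Q-learning for bandit problems,'' in \emph{Proc. ICML}, 1995.
\bibitem{GJ74} J.~C. Gittins and D.~M. Jones, ``A dynamic allocation index for the sequential design of experiments,'' in \emph{Progress in Statistics}. North-Holland, 1974.
\bibitem{JJS94} T.~Jaakkola, M.~I. Jordan and S.~P. Singh, ``On the convergence of stochastic iterative dynamic programming algorithms,'' \emph{Neural Computation}, vol.~6, 1994.
\bibitem{KV87} M.~N. Katehakis and A.~F. Veinott, Jr., ``The multi-armed bandit problem: Decomposition and computation,'' \emph{Math. Oper. Res.}, vol.~12, 1987.
\bibitem{KY03} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{RA21} M.~T. Regehr and A.~Ayoub, ``An elementary proof that Q-learning converges almost surely,'' arXiv:2108.02827, 2021.
\bibitem{Robledo24} F.~Robledo Rela\~no, V.~Borkar, U.~Ayesta and K.~Avrachenkov, ``Tabular and deep learning for the Whittle index,'' arXiv:2406.02057, 2024.
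\bibitem{SL99} C.~Szepesv\'ari and M.~L. Littman, ``A unified analysis of value-function-based reinforcement-learning algorithms,'' \emph{Neural Computation}, vol.~11, 1999.
\bibitem{Tsitsiklis94} J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Machine Learning}, vol.~16, 1994.
\bibitem{Wainwright19} M.~J. Wainwright, ``Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning,'' arXiv:1905.06265, 2019.
\bibitem{Whittle80} P.~Whittle, ``Multi-armed bandits and the Gittins index,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~42, 1980.
\bibitem{Williams91} D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\appendices

\section{The retirement formulation}
\label{app:retire}
The identities \eqref{eq:whittle} go back to Whittle \cite{Whittle80} and are taken as known in \cite{DMB24}. We include standard proofs for completeness.

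By \eqref{eq:max}, the right side of \eqref{eq:bellman} is a $\gamma$-contraction of $Q_M(\cdot,1)$ in the maximum norm, so \eqref{eq:bellman} has a unique solution. For $\Delta=\max_s|Q_M(s,1)-Q_{M'}(s,1)|$, the same inequality gives $\Delta\le\gamma\max\{\Delta,|M-M'|\}$, and hence $\Delta\le\gamma|M-M'|$. Thus $M\mapsto Q_M(x,1)$ is a contraction of $\mathbb{R}$. If $m$ is its fixed point, then $Q_M(x,1)\le M$ exactly when $M\ge m$. Therefore $M(x)=m$, which is the first identity.

For the second, let $f(s)=Q_m(s,1)-m$ and $f^\pm=\max\{\pm f,0\}$. Then $f(x)=0$, and \eqref{eq:bellman} becomes
\[
r(s)-(1-\gamma)m=f(s)-\gamma\sum_jp(j|s)f^+(j).
\]
For a stopping time $\sigma\ge1$, the Markov property gives
\begin{align*}
&\E\sum_{t<\sigma}\gamma^t\big(r(X_t)-(1-\gamma)m\big)\\
&\quad=\E\sum_{t<\sigma}\big(\gamma^tf(X_t)-\gamma^{t+1}f^+(X_{t+1})\big)\\
&\quad=-\E\Big[\sum_{0<t<\sigma}\gamma^tf^-(X_t)+\gamma^\sigma f^+(X_\sigma)\Big],
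\end{align*}
where the last term is zero if $\sigma=\infty$. This is at most zero, with equality for $\sigma=\inf\{t\ge1:f(X_t)\le0\}$. So the supremum in \eqref{eq:gittins} equals $(1-\gamma)m$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We begin with the standard inequality for weighted averages.

\begin{lemma}
\label{lem:avg}
Let $y_{n+1}=(1-a_n)y_n+a_nb_n$ be a real recursion, where $0\le a_n\le1$ for all large $n$ and $\sum_na_n=\infty$. Then $\limsup_n|y_n|\le\limsup_n|b_n|$.
\end{lemma}
\begin{proof}
Let $c>\limsup_n|b_n|$. From some index $k$ on, we have $|y_{n+1}|-c\le(1-a_n)(|y_n|-c)$. Hence
\[
|y_n|-c\le(|y_k|-c)\prod_{k\le j<n}(1-a_j)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$ and abbreviate $Q_n(s)=Q_n^x(s,1)$, $M_n=M_n(x)$, $m=M(x)$ and $q(s)=Q_m(s,1)$. Define the errors
\begin{gather*}
e_n(s)=Q_n(s)-q(s),\\
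D_n=\max\big\{|M_n-m|,\ \max_s|e_n(s)|\big\},
\end{gather*}
and let $L=\limsup_nD_n$. We must show that $L=0$.

\textbf{The errors are bounded}: Choose $k$ such that $\alpha(n),\beta(n)\le1$ for $n\ge k$. Choose $B\ge\max_s|r(s)|/(1-\gamma)$ such that $M_k$ and all the $Q_k(s)$ lie in $[-B,B]$. Since $|r(s)|+\gamma B\le B$, each later update is a convex combination of two points of $[-B,B]$, and so $L<\infty$.

\textbf{The Q-values}: Split the target in \eqref{eq:Q} as $q(s_n)+w_n+\gamma d_n$, where
\begin{align*}
w_n&=r(s_n)+\gamma\max\{q(s_n'),m\}-q(s_n),\\
d_n&=\max\{Q_n(s_n'),M_n\}-\max\{q(s_n'),m\}.
\end{align*}
Then for every state $s$, visited at step $n$ or not,
\begin{equation}
e_{n+1}(s)=(1-\alpha_n(s))e_n(s)+\alpha_n(s)(w_n+\gamma d_n).
\label{eq:error}
\end{equation}
By \eqref{eq:max}, $|d_n|\le D_n$. The noise $w_n$ is a fixed function of $(s_n,s_n')$, so it is uniformly bounded and $\cF_{n+1}$-measurable, and $\E[w_n\mid\cF_n]=0$ by \eqref{eq:bellman}.

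Fix $s$. By (MC) with $c_n=\alpha(n)$ and $\xi_n=\I\{s_n=s\}w_n$, the tails
\[
z_n=\sum_{j\ge n}\alpha_j(s)w_j
\]
almost surely exist and tend to zero. From here on we work on a single path on which this holds for every $s$ and \eqref{eq:explore} holds. Put $y_n=e_n(s)+z_n$. Since $z_{n+1}=z_n-\alpha_n(s)w_n$, the noise cancels in \eqref{eq:error}:
\[
y_{n+1}=(1-\alpha_n(s))y_n+\alpha_n(s)(z_n+\gamma d_n).
\]
Lemma~\ref{lem:avg} and $z_n\to0$ now give
\begin{equation}
\limsup_n|e_n(s)|\le\gamma L\quad\text{for every }s\in\cS.
\label{eq:Qbound}
\end{equation}

\textbf{The index}: By \eqref{eq:whittle} we have $q(x)=m$, so \eqref{eq:M} reads
\[
M_{n+1}-m=(1-\beta(n))(M_n-m)+\beta(n)e_{n+1}(x).
\]
Lemma~\ref{lem:avg} and \eqref{eq:Qbound} give $\limsup_n|M_n-m|\le\gamma L$.

Each of the finitely many terms in $D_n$ thus has limit superior at most $\gamma L$. Hence $L\le\gamma L$, and $L=0$ because $L$ is finite. This proves $Q_n^x(s,1)\to Q_G^x(s,1)$ and $M_n(x)\to M(x)$. The second limit is also the assertion for $a=0$, and $M(x)=G(x)/(1-\gamma)$ by \eqref{eq:whittle}.
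\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}
\label{app:greedy}
\begin{proof}
We use a standard conditional Borel--Cantelli argument. Fix $s$ and write $I_n=\I\{s_n=s\}$. We first find $T\ge1$ and $\delta>0$ such that
\begin{equation}
\E[I_{n+T}\mid\cF_n]\ge\delta\quad\text{for all }n.
\label{eq:minor}
\end{equation}
If $K=1$, take $T$ for which the $T$-th power of the transition matrix has only positive entries. If $K\ge2$, take $T=N$, let $i$ be an arm having $s$ among its states, and let $p_*$ be the smallest positive transition probability. Wherever arm $i$ stands after step $n$, some path of at most $N-1$ transitions leads it to $s$. Consider the event that the agent pulls arm $i$ and it follows this path, that other arms are then pulled up to step $n+N-1$, and that arm $i$ is pulled at step $n+N$. This event implies $I_{n+N}=1$ and has conditional probability at least $\delta=(\epsilon p_*/K)^N$. This proves \eqref{eq:minor}.

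Since $\sum_n\alpha(n)=\infty$, there is a progression $n_k=n_0+kT$ with $\sum_k\alpha(n_k)=\infty$. For $k\ge1$, the variables $\xi_k=I_{n_k}-\E[I_{n_k}\mid\cF_{n_{k-1}}]$ are bounded martingale differences, and \eqref{eq:minor} gives
\[
\sum_{k=1}^{J}\alpha(n_k)I_{n_k}\ge\delta\sum_{k=1}^{J}\alpha(n_k)+\sum_{k=1}^{J}\alpha(n_k)\xi_k.
\]
As $J\to\infty$, the first sum on the right diverges and the second converges almost surely by (MC). Hence \eqref{eq:explore} holds almost surely, and Theorem~\ref{thm:main} applies.
\end{proof}

For heterogeneous arms, one may also run \eqref{eq:M} only for the states of the pulled arm. This replaces $\beta(n)$ by $\beta(n)\I\{\text{arm $i$ is pulled at step $n$}\}$ for the states of arm $i$. Under the assumptions of Theorem~\ref{thm:greedy}, if $\sum_n\beta(n)=\infty$ and $\sum_n\beta(n)^2<\infty$, the argument above with $\beta$ in place of $\alpha$ shows that these rates have infinite sum almost surely. Appendix~\ref{app:main} uses $\beta$ only along a fixed path, so this variant converges to the same limits.

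\end{document}
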